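# A two-variable transfer principle from the semidefinite cone to all symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of two real symmetric matrices that respects orthogonal conjugation and direct sums extends canonically to every Euclidean Jordan algebra. We show that each of the following properties, if valid for matrices of all orders, is inherited by every such extension, including the one to the exceptional algebra: convexity of the trace; concavity in the cone order on an open convex domain; monotonicity in the cone order, for continuous functions of positive definite pairs; and, for functions defined everywhere, a Lipschitz bound and strong semismoothness. As one consequence, we prove a conjecture of Pan, Chang and Chen on Lyapunov operators. We also show that the transfer of convexity fails for three variables.

*Keywords:* Symmetric cones; Euclidean Jordan algebras; Matrix convexity; Fischer–Burmeister merit function

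## 1. Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with product $\circ$, unit $e$ and cone of squares $\mathcal K$. Given differentiable mappings $F,G:\mathbb V\to\mathbb V$, the symmetric cone complementarity problem (SCCP) asks for $\zeta\in\mathbb V$ with

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

Many methods for (1) rest on a function of two variables. A *merit function* is a function $\psi:\mathbb V\times\mathbb V\to\mathbb R_+$ that vanishes exactly at the orthogonal pairs in $\mathcal K\times\mathcal K$. A standard example is $\frac12\|\phi_{\rm FB}\|^2$, where

$$\phi_{\rm FB}(x,y)=(x^2+y^2)^{1/2}-x-y$$

is the Fischer–Burmeister (FB) function.

The properties of such functions have usually been proved first for symmetric matrices or second-order cones [11,20,22], and then extended one at a time [3,12,17,18]. For instance, Pan, Chang and Chen [17] derived stationary point conditions for the FB merit function from the implication

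$$z^2\succ x^2+y^2\ \Longrightarrow\ c\,[\mathcal L(z)-\mathcal L(x)][\mathcal L(z)-\mathcal L(y)]\succ[\mathcal L(z)-\mathcal L(x)-\mathcal L(y)]^2. \tag{2}$$

Here $z\succ0$, $\mathcal L(x)h=x\circ h$, and operators are compared as quadratic forms. They gave $c=2$ in rank two and $c=4$ in higher rank, and conjectured that $c=2$ always works. Matrix convexity theorems have likewise been carried to Jordan algebras by separate arguments; see [1,10,19,23]. For spectral functions of *one* variable, general transfer theorems are available [2,21]. To our knowledge, there has been no such theorem for two variables.

The obstacle is the exceptional algebra $\mathcal O_3$ of $3\times3$ octonionic Hermitian matrices, since every other simple algebra embeds in the real symmetric matrices. By the Shirshov–Cohn theorem, any two elements of $\mathcal O_3$ can be represented by matrices, so pointwise inequalities in two variables do transfer. Convexity and Lipschitz continuity, however, compare two pairs. They involve four elements, which in general generate all of $\mathcal O_3$.

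This paper removes the obstacle for functions of two variables that respect orthogonal conjugation and direct sums. Theorem 3.1 transfers the following properties from real symmetric matrices of all orders to all Euclidean Jordan algebras:

- convexity of the trace;
- concavity in the cone order, on open convex domains;
- monotonicity in the cone order, for continuous functions of positive definite pairs;
- Lipschitz constants and strong semismoothness, for functions defined everywhere.

Section 4 deduces the conjecture of [17], stationary point conditions for a general class of merit functions, and Jordan versions of convexity theorems of Lieb and Zhang. It also shows that the number two is sharp: there is a convex trace function of three matrices with no invariant convex extension to $\mathcal O_3$.

The proofs borrow several ideas. The treatment of scalar convexity follows the invariance arguments of Davis [5] and Lewis [13], in the form developed by Mendes [15] for "fat sections". The approximation of concave matrix functions by Schur complements comes from Effros and Winkler [6] and Pálfia [16]. We prove the versions that we need. The central step, Proposition 3.2, shows by counting roots that these Schur complements stay concave on $\mathcal O_3$. Reading concavity from a partial fraction expansion along a line is in the spirit of Epstein [7].

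## 2. Preliminaries

We refer to [9] for Euclidean Jordan algebras, and use the inner product $\langle x,y\rangle={\rm tr}(x\circ y)$. We write $x\succeq y$ if $x-y\in\mathcal K$, and $x\succ y$ if $x-y\in{\rm int}\,\mathcal K$. Pairs $u=(x,y)\in\mathbb V^2$ carry the product inner product and the entrywise order, and linear maps of $\mathbb V$ act on them entrywise.

A mapping $\phi$ with values in $\mathbb V$ is *$\mathcal K$-concave* if $\langle c,\phi(\cdot)\rangle$ is concave for every $c\in\mathcal K$. It is *$\mathcal K$-monotone* if $u\succeq v$ implies $\phi(u)\succeq\phi(v)$. It is *strongly semismooth* at $v$ if it is Lipschitz near $v$, directionally differentiable at $v$, and

$$\phi(u)-\phi(v)-J(u-v)=O(\|u-v\|^2)\qquad\text{as }u\to v,\quad J\in\partial\phi(u), \tag{3}$$

where $\partial\phi$ is the Clarke Jacobian. This property is preserved by composition [8, Section 7.4].

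Let $\mathcal S_n$, $\mathcal H_n$ and $\mathcal Q_n$ be the algebras of real, complex and quaternionic Hermitian matrices of order $n$. Every Euclidean Jordan algebra is a product of simple ones. By the classification [9, Chapter V], each simple algebra other than $\mathcal O_3$ has an injective unital homomorphism $\rho$ into some $\mathcal S_n$. By the spectral theorem and [9, Prop. III.4.1], there is a constant $\kappa>0$ such that

$$x\succeq0\iff\rho x\succeq0,\qquad {\rm Tr}(\rho x)=\kappa\,{\rm tr}(x). \tag{4}$$

We next describe $\mathcal O_3$. Write the octonions as $\mathbb O=\mathbb H\oplus i\mathbb H$, where $\mathbb H$ is the quaternion algebra with basis $1,j_1,j_2,j_3$. With $\mathbb C=\mathbb R+\mathbb Ri$, we have $\mathbb O=\mathbb C\oplus\mathbb Cj_1\oplus\mathbb Cj_2\oplus\mathbb Cj_3$, and each $\mathbb C\oplus\mathbb Cj_k$ is a quaternion algebra. This gives an orthogonal decomposition

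$$\mathcal O_3=\mathcal H_3\oplus U_1\oplus U_2\oplus U_3, \tag{5}$$

in which each $\mathcal H_3\oplus U_k$ is a subalgebra isomorphic to $\mathcal Q_3$.

Let $\Gamma$ be the automorphism group of $\mathcal O_3$. It is a compact algebraic group of isometries, and we denote its Lie algebra by $\mathfrak g$. The map that fixes $\mathbb C$ and multiplies $\mathbb C^\perp$ on the left by $\exp(2\pi i/3)$ is an automorphism of $\mathbb O$; see [24, Chapter 1]. Applied entrywise, it defines $\theta\in\Gamma$. The orthogonal projection of $\mathcal O_3$ onto $\mathcal H_3$ is

$$\Pi=\tfrac13({\rm id}+\theta+\theta^2). \tag{6}$$

The following form of the Shirshov–Cohn theorem is classical.

**Lemma 2.1.** *For every $u\in\mathcal O_3^2$ there is $g\in\Gamma$ with $gu\in\mathcal H_3^2$.*

**Proof.** Let $u=(x,y)$. By [9, Theorem IV.2.5], we may assume that $x$ is diagonal. An element with diagonal entries $\xi_k$ and entries $a,b,c$ in positions $(2,3),(3,1),(1,2)$ has determinant

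$$\xi_1\xi_2\xi_3-\xi_1|a|^2-\xi_2|b|^2-\xi_3|c|^2+2\Re(abc).$$

For a unit octonion $w$, consider the two maps that fix the diagonal and send $(a,b,c)$ to

$$(wa,\ bw,\ \bar wc\bar w)\qquad\text{and}\qquad(\bar wa\bar w,\ wb,\ cw).$$

They fix $e$, and they preserve the determinant by the Moufang identity $(wa)(bw)=w(ab)w$. Hence they preserve the traces of squares and cubes, and belong to $\Gamma$ by polarization.

Use the first map to make the entry $a$ of $y$ real. The second map keeps $a$ real when $w$ is purely imaginary. Taking such a $w$ orthogonal to $b$ makes $b$ purely imaginary, and then taking $w$ parallel to the new $b$ makes it real. Finally, an automorphism of $\mathbb O$ moves $c$ into $\mathbb C$. $\square$

A *matrix set* $D$ is a sequence of sets $D_n\subseteq\mathcal S_n^2$, invariant under simultaneous orthogonal conjugation, such that $X\oplus Y\in D$ if and only if $X,Y\in D$. A *matrix function* on $D$ is a sequence of maps $\phi:D_n\to\mathcal S_n$ with

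$$\phi(U^TXU)=U^T\phi(X)U\quad(U\text{ orthogonal}),\qquad \phi(X\oplus Y)=\phi(X)\oplus\phi(Y).$$

Every expression built from two variables by linear combinations, Jordan products and Löwner operators is a matrix function on its natural domain.

We use Cohn's theorem [4]: a real polynomial in two noncommuting variables that is unchanged by reversing all words is a Jordan polynomial.

**Lemma 2.2.** *Let $\phi$ be a matrix function on $D$. There is a unique way to assign to each Euclidean Jordan algebra $\mathbb V$ a set $D_{\mathbb V}\subseteq\mathbb V^2$ and a map $\phi:D_{\mathbb V}\to\mathbb V$, agreeing with the given ones on each $\mathcal S_n$, such that*

$$\alpha u\in D_{\mathbb V'}\iff u\in D_{\mathbb V},\qquad \phi(\alpha u)=\alpha\phi(u)\quad(u\in D_{\mathbb V}) \tag{7}$$

*for every injective unital homomorphism $\alpha:\mathbb V\to\mathbb V'$. On direct products, both $D_{\mathbb V}$ and $\phi$ are given componentwise.*

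**Proof.** Let $X\in\mathcal S_n^2$. The commutant of $X_1,X_2$ is closed under transposition, so it is spanned by its orthogonal elements. By the double commutant theorem, a symmetric matrix commuting with these elements is a polynomial in $X_1,X_2$. After symmetrization, Cohn's theorem makes it a Jordan polynomial. This applies to $\phi(X)$ when $X\in D$. It also applies to the projection onto the sum of all irreducible summands of $X$ of a given type.

Let $\mathbb V[u]$ be the unital subalgebra generated by the entries of $u$. Call an injective unital homomorphism $\rho:\mathbb V[u]\to\mathcal S_n$ a *model* of $u$. Models exist for simple algebras by the classification and Lemma 2.1. For a product, a direct sum of models of the components is a model.

If $\rho,\rho'$ are two models, the same Jordan polynomials vanish at $\rho u$ and at $\rho'u$. Applying the first paragraph to $\rho u\oplus\rho'u$ shows that the two pairs have the same irreducible summands, up to multiplicity. Thus $\rho u\in D$ if and only if $\rho'u\in D$. In that case, one Jordan polynomial represents $\phi$ at $\rho u\oplus\rho'u$, and hence at both summands.

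We may therefore declare $u\in D_{\mathbb V}$ when $\rho u\in D$, and set $\phi(u)=\rho^{-1}\phi(\rho u)$, independently of the model. Composing models with $\alpha$ gives (7), and direct sums of models give the statement on products. Conversely, (7) forces this definition. $\square$

## 3. Main result

Two pairs in $\mathcal O_3^2$ cannot in general be moved into $\mathcal H_3^2$ by one automorphism. We first show that they can be moved there separately without increasing their distance.

**Lemma 3.1.** *Let $u=(x,y)\in\mathcal O_3^2$.*

(a) *For every $v\in\mathcal H_3^2$, the maximum of $\langle gu,v\rangle$ over $g\in\Gamma$ is attained at some $g$ with $gu\in\mathcal H_3^2$. For this $g$, we have $\|gu-v\|\le\|u-v\|$.*

(b) *The pair $\Pi u$ is a convex combination of points of $\Gamma u\cap\mathcal H_3^2$. If $y\in\mathcal H_3$, every point with positive weight has second entry $y$.*

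**Proof.** (a) By Lemma 2.1, the smooth map

$$\Gamma\times\mathcal H_3^2\to\mathcal O_3^2,\qquad(g,v)\mapsto gv \tag{8}$$

is onto. By Sard's theorem it is a submersion at some point, and by equivariance we may take $g={\rm id}$ there. Thus

$$\mathfrak gv+\mathcal H_3^2=\mathcal O_3^2 \tag{9}$$

for some $v$. This is a maximal rank condition on a matrix depending polynomially on $v$, so it holds on a dense subset of $\mathcal H_3^2$.

Suppose that $v$ satisfies (9). Since $\theta v=v$ and $\theta\mathfrak g\theta^{-1}=\mathfrak g$, the space $\mathfrak gv$ is invariant under $\theta$, and hence under $\Pi$. Applying ${\rm id}-\Pi$ to (9) gives $(\mathcal H_3^\perp)^2\subseteq\mathfrak gv$.

At a maximizer $g$, we have $\langle\delta gu,v\rangle=0$ for all $\delta\in\mathfrak g$. Each $\delta$ is skew-adjoint, so $gu\perp\mathfrak gv$. Therefore $gu\in\mathcal H_3^2$. The claim for arbitrary $v$ follows by approximation and compactness of $\Gamma$. The distance inequality holds because $\|gu\|=\|u\|$.

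(b) By (a), every $v\in\mathcal H_3^2$ satisfies

$$\langle\Pi u,v\rangle=\langle u,v\rangle\le\max\{\langle u',v\rangle:u'\in\Gamma u\cap\mathcal H_3^2\}.$$

The separation theorem gives the first assertion. If $y\in\mathcal H_3$, the second entries all have norm $\|y\|$ and average to $y$. They equal $y$ by strict convexity of the norm. $\square$

**Proposition 3.1.** *Let $f:\mathcal O_3^2\to\mathbb R\cup\{+\infty\}$ be $\Gamma$-invariant. If $f$ is convex on $\mathcal H_3^2$, it is convex on $\mathcal O_3^2$. The same holds for convexity in the first variable alone.*

**Proof.** Lemma 3.1(b) gives $f(\Pi u)\le f(u)$ for every $u$. Let $v=tu+(1-t)u'$ with $0<t<1$. After applying one automorphism to all three pairs, we may assume that $v\in\mathcal H_3^2$. Then $v=t\Pi u+(1-t)\Pi u'$, and

$$f(v)\le tf(\Pi u)+(1-t)f(\Pi u')\le tf(u)+(1-t)f(u').$$

For the last assertion, $u,u',v$ have a common second entry, which now lies in $\mathcal H_3$. By Lemma 3.1(b), every convex combination used above keeps that entry fixed. $\square$

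This argument does not give $\mathcal K$-concavity, because $\langle c,\phi(\cdot)\rangle$ is not invariant. We treat that property through linear pencils. Given $A_k\in\mathcal S_m$, $b_k\in\mathbb R^m$ and $a_k\in\mathbb R$ for $k=0,1,2$, put

$$A(X)=A_0\otimes I+A_1\otimes X_1+A_2\otimes X_2,$$

and define $b(X)$ and $a(X)$ in the same way. The Schur complement

$$\sigma(X)=a(X)-b(X)^TA(X)^{-1}b(X) \tag{10}$$

is a matrix function on the matrix set $\Omega=\{X:A(X)\succ0\}$. We allow $m=0$, in which case $\sigma=a$ is defined everywhere.

**Lemma 3.2.** *Let $\phi$ be a matrix function on $D$. Suppose that each $D_n$ is open and convex and that $\phi$ is $\mathcal K$-concave on it. For every $X^0\in D$ there is a function $\sigma$ of the form (10) such that $D\subseteq\Omega$, $\phi\preceq\sigma$ on $D$, and $\phi(X^0)=\sigma(X^0)$.*

**Proof.** First let $X\in D$ and $R^TR=I$. With $U=2RR^T-I$, the pair $\frac12(X+UXU)$ has $R^TXR$ as a direct summand. Concavity therefore gives

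$$R^TXR\in D,\qquad R^T\phi(X)R\preceq\phi(R^TXR). \tag{11}$$

Let $X^0\in D_n$, put $N=n^2$, and let $Z\in D_N$ be the direct sum of $n$ copies of $X^0$. Let $\xi\in\mathbb R^N$ be the unit vector obtained by stacking the standard basis of $\mathbb R^n$ and dividing by $\sqrt n$. Then $\xi^T(Y\oplus\cdots\oplus Y)\xi={\rm Tr}(Y)/n$ for $Y\in\mathcal S_n$.

Consider the set $\mathcal C\subseteq\mathcal S_N^3\times\mathbb R$ of all points

$$(R^TR,\ R^TX_1R,\ R^TX_2R,\ t),\qquad t\le\xi^TR^T\phi(X)R\xi,$$

where $k\ge1$, $X\in D_k$ and $R\in\mathbb R^{k\times N}$. Scaling $R$ and taking direct sums show that $\mathcal C$ is a convex cone. It contains $p=(I,Z_1,Z_2,\xi^T\phi(Z)\xi)$. By (11), the last coordinate of $p$ cannot be increased within $\mathcal C$.

Hence some nonzero functional $(B_0,B_1,B_2,-\beta)$ is nonnegative on $\mathcal C$ and vanishes at $p$. Letting $t\to-\infty$ gives $\beta\ge0$. Since $D_N$ is open, the projection of $\mathcal C$ to $\mathcal S_N^3$ contains a neighborhood of $(I,Z_1,Z_2)$. Thus $\beta\ne0$, and we take $\beta=1$.

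Choose an orthonormal basis $f_1=\xi,f_2,\dots,f_N$, and identify $R$ with the block vector $(Rf_1,\dots,Rf_N)$. In this basis, split each $B_k$ after its first row and column into blocks $a_k,b_k,A_k$. Nonnegativity on $\mathcal C$ becomes

$$\begin{pmatrix}a(X)-\phi(X)&b(X)^T\\ b(X)&A(X)\end{pmatrix}\succeq0\qquad(X\in D). \tag{12}$$

At $X=Z$, this quadratic form vanishes on the vector given by $R=I$, whose first block is $\xi$.

By (11), there is a point $d\in D_1$. If $A(d)\eta=0$, the affine function $\eta^TA(\cdot)\eta$ is nonnegative on the open set $D_1$ and zero at $d$, so it vanishes identically. Then (12) gives $A_k\eta=0$ and $b_k^T\eta=0$ for all $k$. We may delete these directions and assume that $A(d)\succ0$.

By openness, each $X\in D$ is a proper convex combination of $(d_1I,d_2I)$ and another point of $D$. Hence $A(X)\succ0$, and (12) gives $\phi\preceq\sigma$. Minimizing the quadratic form (12) at $Z$ over vectors with first block $\xi$ gives

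$$0=\xi^T(\sigma(Z)-\phi(Z))\xi=\tfrac1n{\rm Tr}\big(\sigma(X^0)-\phi(X^0)\big).$$

Thus $\sigma(X^0)=\phi(X^0)$. $\square$

For matrices, $\sigma$ is concave because its hypograph is given by a block matrix inequality. The tensor products in that inequality have no Jordan structure over $\mathcal O_3$. The eigenvalues of the pencil still make sense, however, and they suffice.

**Proposition 3.2.** *Every function $\sigma$ of the form (10) is $\mathcal K$-concave on $\Omega_{\mathcal O_3}$, which is an open convex set.*

**Proof.** We may assume that $m\ge1$. For $w=(s,x,y)\in\mathbb R\times\mathcal O_3^2$, choose $g\in\Gamma$ with $gx,gy\in\mathcal H_3$, and form the complex matrices

$$\mathbf A=sA_0\otimes I+A_1\otimes gx+A_2\otimes gy,\qquad \mathbf b=sb_0\otimes I+b_1\otimes gx+b_2\otimes gy.$$

The matrix $\mathbf A$ is Hermitian of order $M=3m$. Denote its eigenvalues by $\mu_1(w)\le\dots\le\mu_M(w)$. Put

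$$q(w)=\det\mathbf A,\qquad S(w)=g^{-1}(\mathbf b^*\mathbf A^{-1}\mathbf b)\quad\text{when }q(w)\ne0.$$

*Step 1: these quantities are well defined and regular.* The partial trace of $\mathbf A^k$ over the first factor, and the matrix $\mathbf b^*\mathbf A^k\mathbf b$, are real polynomials in $s,gx,gy$. They are unchanged by reversal because $A_0,A_1,A_2$ are symmetric. By Cohn's theorem they are Jordan polynomials, and these commute with $g$. Therefore ${\rm Tr}(\mathbf A^k)$ and $g^{-1}(\mathbf b^*\mathbf A^k\mathbf b)$ are polynomial functions of $w$, independent of $g$.

By Newton's identities and the Cayley–Hamilton theorem, $\mu_k$, $q$ and $S$ are independent of $g$, and both $q$ and $qS$ are polynomial in $w$. The functions $q$ and $S$ are homogeneous of degrees $M$ and $1$.

Each $\mu_k$ is $\Gamma$-invariant, and it is Lipschitz on $\mathbb R\times\mathcal H_3^2$ by Weyl's inequality. By Lemmas 2.1 and 3.1(a), it is Lipschitz on $\mathbb R\times\mathcal O_3^2$. By (7),

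$$\Omega_{\mathcal O_3}=\{u:\mu_1(1,u)>0\},\qquad\sigma(u)=a(u)-S(1,u).$$

This set is open, and it is convex by Proposition 3.1 applied to its indicator function.

*Step 2: counting roots.* Fix $u\in\Omega_{\mathcal O_3}$ and $h\in\mathcal O_3^2$. Restrict all functions to the line $w(\tau)=\tau(1,u)+(0,h)$, writing $\mu_k(\tau)$, $q(\tau)$ and $S(\tau)$. The polynomial $q(\tau)=\prod_k\mu_k(\tau)$ has degree $M$ and leading coefficient $q(1,u)>0$.

Each $\mu_k(\tau)$ is positive for large $\tau$ and negative for large $-\tau$, so it has a zero. If $l$ of these functions vanish at one point, their Lipschitz continuity forces $q$ to vanish there to order at least $l$. Since $q$ has degree $M$, each $\mu_k$ has exactly one zero $\tau_k$, and

$$q(\tau)=q(1,u)\prod_{k=1}^M(\tau-\tau_k).$$

Away from these zeros, the ratios $\mu_k(\tau)/(\tau-\tau_k)$ are positive and bounded above. Their product is the constant $q(1,u)$. Hence there is $\varepsilon>0$ such that

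$$\frac{\mu_k(\tau)}{\tau-\tau_k}\ge\varepsilon\qquad(k=1,\dots,M). \tag{13}$$

*Step 3: the signs of the residues.* Fix $c\in\mathcal K$. The function $\eta(\tau)=\langle c,S(\tau)\rangle$ is rational with denominator $q(\tau)$. If $f_1,\dots,f_M$ are orthonormal eigenvectors of $\mathbf A$ at $w(\tau)$, then

$$\eta(\tau)=\sum_{k=1}^M\frac{\langle gc,\ \mathbf b^*f_kf_k^*\mathbf b\rangle}{\mu_k(\tau)}.$$

Each numerator is an inner product of two elements of $\mathcal K$, and is $O(1+\tau^2)$. By (13), there is a constant $C$ such that

$$\eta(\tau)=\sum_{k=1}^M\frac{\gamma_k(\tau)}{\tau-\tau_k},\qquad0\le\gamma_k(\tau)\le C(1+\tau^2).$$

These bounds need no continuity of $g$ or $f_k$ in $\tau$. They show that $\eta$ has only simple poles, with nonnegative residues, and grows at most linearly. Consequently,

$$\eta(\tau)=\alpha+\beta\tau+\sum_{k=1}^M\frac{r_k}{\tau-\tau_k},\qquad r_k\ge0.$$

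Since $(1,u+th)=t\,w(1/t)$, homogeneity gives, for small $t\ne0$,

$$\langle c,\sigma(u+th)\rangle=\langle c,a(u+th)\rangle-\alpha t-\beta-\sum_{k=1}^M\frac{r_kt^2}{1-\tau_kt}.$$

Both sides are smooth at $t=0$, where their second derivative is $-2\sum_kr_k\le0$. As $u$, $h$ and $c$ were arbitrary, $\sigma$ is $\mathcal K$-concave. $\square$

We turn to the properties used by Newton-type methods.

**Proposition 3.3.** *Let $\phi$ be a matrix function defined on all pairs.*

(a) *Let $0<R\le\infty$. If $\phi$ is Lipschitz with constant $\ell$ on the ball $\|u\|<R$ of $\mathcal Q_3^2$, the same is true on the corresponding ball of $\mathcal O_3^2$.*

(b) *If $\phi$ is strongly semismooth on $\mathcal Q_3^2$, it is strongly semismooth on $\mathcal O_3^2$.*

**Proof.** (a) We work inside the ball. Lemma 2.1, equation (7) and compactness of $\Gamma$ show that $\phi$ is continuous there.

Suppose that $\phi$ has a derivative $J$ at $v$. To estimate $\|J\|$, we may assume that $v\in\mathcal H_3^2$. By (7), $J$ commutes with $\theta$, hence with $\Pi$, and maps $(\mathcal H_3\oplus U_k)^2$ into $\mathcal H_3\oplus U_k$. Thus $J$ is block diagonal with respect to (5). Each block is a restriction of a derivative of $\phi$ on a copy of $\mathcal Q_3^2$. Therefore $\|J\|\le\ell$.

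Near a regular value of (8), there is a smooth factorization $u=g(u)v(u)$. Hence $\phi(u)=g(u)\phi(v(u))$ is locally Lipschitz there. By Rademacher's theorem and the bound on $J$, its local constant is at most $\ell$.

The critical values of (8) form a semialgebraic null set, so they lie in the zero set of a nonzero polynomial. A segment with an endpoint outside this zero set meets it only finitely often. By continuity, $\phi$ is $\ell$-Lipschitz along such a segment. Approximation gives the same bound along every segment.

(b) By (a), $\phi$ is locally Lipschitz on $\mathcal O_3^2$. It suffices to consider a fixed $v\in\mathcal H_3^2$. Let $u$ be a nearby point of differentiability, and put $\varepsilon=\|u-v\|$. Lemma 3.1(a) gives $g\in\Gamma$ with

$$u'=gu\in\mathcal H_3^2,\qquad\|u'-v\|\le\varepsilon.$$

Then $v'=gv$ satisfies $\|v'-v\|\le2\varepsilon$. The orbit $\Gamma v$ is an embedded submanifold, and the map $\delta\mapsto\exp(\delta)v$ from $\mathfrak g$ to this orbit is a submersion at $0$. Hence $v'=\exp(\delta)v$ with $\|\delta\|=O(\varepsilon)$.

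Let $J$ be the derivative of $\phi$ at $u'$. By equivariance and local Lipschitz continuity,

$$v'=v+\delta u'+O(\varepsilon^2),\qquad\phi(v')=\phi(v)+\delta\phi(u')+O(\varepsilon^2),\qquad J\delta u'=\delta\phi(u').$$

The terms containing $\delta$ cancel, and we obtain

$$\phi(u')-\phi(v')-J(u'-v')=\phi(u')-\phi(v)-J(u'-v)+O(\varepsilon^2).$$

The right side is $O(\varepsilon^2)$, because $\phi$ is strongly semismooth on $\mathcal H_3^2$. The left side is the image under $g$ of the remainder in (3). This proves (3) for derivatives, and limits and convex combinations give it in general.

Finally, fix $h$ and put $\varphi(t)=\phi(v+th)-\phi(v)$. For almost all $t$ we have $\varphi'(t)\in\partial\phi(v+th)h$. By (3), the derivative of $\varphi(t)/t$ is essentially bounded for small $t>0$. Hence the directional derivative exists. $\square$

We can now state the main result. The extensions in it are those of Lemma 2.2.

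**Theorem 3.1.** *Let $\phi$ be a matrix function of two variables on a matrix set $D$. If one of the following statements holds for $\mathbb V=\mathcal S_n$ for all $n$, then it holds for every Euclidean Jordan algebra $\mathbb V$.*

(a) *The function equal to ${\rm tr}\,\phi$ on $D_{\mathbb V}$ and to $+\infty$ elsewhere is convex. Here "convex" may also be replaced by "convex in the first variable".*

(b) *The set $D_{\mathbb V}$ is open and convex, and $\phi$ is $\mathcal K$-concave on it.*

(c) *$D_{\mathbb V}=({\rm int}\,\mathcal K)^2$, and $\phi$ is continuous and $\mathcal K$-monotone.*

(d) *$D_{\mathbb V}=\mathbb V^2$, and $\phi$ is Lipschitz with a given constant $\ell$.*

(e) *$D_{\mathbb V}=\mathbb V^2$, and $\phi$ is strongly semismooth everywhere.*

**Proof.** Each statement passes to direct products. By (4) and (7), each passes to every simple algebra other than $\mathcal O_3$. For $\mathcal O_3$, statement (a) then follows from Proposition 3.1, and statements (d) and (e) from Proposition 3.3.

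For (b), Proposition 3.1 shows that $D_{\mathcal O_3}$ is convex. Its complement is $\Gamma(\mathcal H_3^2\setminus D_{\mathcal H_3})$, which is closed because $\Gamma$ is compact. Let $v=tu+(1-t)u'$, where $u,u'\in D_{\mathcal O_3}$ and $0<t<1$. Apply Lemma 3.2 to the image $X^0$ of $v$ under a model. Using a model at each point separately, we get $D_{\mathcal O_3}\subseteq\Omega_{\mathcal O_3}$ and $\phi\preceq\sigma$ on $D_{\mathcal O_3}$, with equality at $v$. By Proposition 3.2,

$$\phi(v)=\sigma(v)\succeq t\sigma(u)+(1-t)\sigma(u')\succeq t\phi(u)+(1-t)\phi(u').$$

For (c), we use a standard doubling argument, as in [16]. Let $X,Y\in D_n$, and put $Z=(X+Y)/2$ and $W=(X-Y)/2$. The pair $X\oplus Y$ is orthogonally conjugate to the left side of

$$\begin{pmatrix}Z&W\\ W&Z\end{pmatrix}\preceq(Z+\varepsilon I)\oplus\lambda I.$$

For each $\varepsilon>0$, this inequality holds in both entries when $\lambda$ is large. Applying $\phi$ and comparing upper left blocks gives $\frac12(\phi(X)+\phi(Y))\preceq\phi(Z+\varepsilon I)$. By continuity, $\phi$ is $\mathcal K$-concave on each $D_n$. By (b), it is $\mathcal K$-concave, and hence continuous, on $D_{\mathcal O_3}$.

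Now let $u\succeq(\varepsilon e,\varepsilon e)$ with $\varepsilon>0$, and let $h\succeq0$ and $c\in\mathcal K$. For $t\ge0$, a model of $u+th$ shows that $\phi(u+th)\succeq\phi(\varepsilon,\varepsilon)e$. Thus $t\mapsto\langle c,\phi(u+th)\rangle$ is concave and bounded below on $[0,\infty)$. It is therefore nondecreasing, which proves (c). $\square$

## 4. Consequences and sharpness

We begin with the conjecture of [17].

**Corollary 4.1.** *In every Euclidean Jordan algebra, $z\succeq0$ and $z^2\succeq x^2+y^2$ imply*

$$\mathcal L^2(z)\succeq\mathcal L^2(x)+\mathcal L^2(y),$$

*and the inequality is strict if $z^2\succ x^2+y^2$. In particular, (2) holds with $c=2$.*

**Proof.** For symmetric matrices $a\succeq0$ and $h$,

$${\rm Tr}\big[(a^{1/2}\circ h)^2\big]=\tfrac12{\rm Tr}(ah^2)+\tfrac12{\rm Tr}(a^{1/2}ha^{1/2}h).$$

The last term is concave in $a$ by the Wigner–Yanase case of Lieb's theorem [14]. By Theorem 3.1(a), the function $a\mapsto\|a^{1/2}\circ h\|^2$ is concave on every symmetric cone. It is positively homogeneous, and hence superadditive. With $w=z^2-x^2-y^2$, this gives

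$$\mathcal L^2(z)\succeq\mathcal L^2(|x|)+\mathcal L^2(|y|)+\mathcal L^2(w^{1/2}).$$

If $x$ has eigenvalues $\lambda_k$, then $\mathcal L(x)$ and $\mathcal L(|x|)$ act on its Peirce spaces as $(\lambda_k+\lambda_l)/2$ and $(|\lambda_k|+|\lambda_l|)/2$. Hence $\mathcal L^2(|x|)\succeq\mathcal L^2(x)$, and likewise for $y$. Also, $\mathcal L^2(w^{1/2})\succ0$ when $w\succ0$.

As observed in [17], the difference of the two sides of (2) with $c=2$ has symmetric part $\mathcal L^2(z)-\mathcal L^2(x)-\mathcal L^2(y)$. This gives the last assertion. $\square$

The constant is optimal, since real numbers with $z^2=x^2+y^2$ satisfy $2(z-x)(z-y)=(z-x-y)^2$.

The next result shows that the usual properties of a merit function need only be verified on the semidefinite cone.

**Corollary 4.2.** *Let $\psi={\rm tr}\,\phi$, where $\phi$ is a matrix function defined on all pairs. Suppose that on every $\mathcal S_n^2$, $\psi$ is a merit function, has an $\ell$-Lipschitz gradient, and satisfies $\langle\nabla_x\psi,\nabla_y\psi\rangle>0$ wherever $\psi>0$. Then these three properties hold in every Euclidean Jordan algebra. Consequently, a stationary point $\zeta$ of $\psi(F(\cdot),G(\cdot))$ solves (1) if the following column monotonicity condition holds:*

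$$\nabla F(\zeta)a+\nabla G(\zeta)b=0\ \Longrightarrow\ \langle a,b\rangle\le0.$$

**Proof.** The merit property follows from (4) and Lemma 2.1. A function $\psi$ has an $\ell$-Lipschitz gradient exactly when both functions $\frac\ell2\|u\|^2\pm\psi(u)$ are convex, so Theorem 3.1(a) gives the second property.

The gradient at $X\oplus Y$ is fixed by conjugation with $I\oplus(-I)$, and is therefore block diagonal. Thus both partial gradients are matrix functions. By (4) and (7), $\rho\nabla\psi(u)=\nabla\psi(\rho u)$ in each simple algebra other than $\mathcal O_3$. In $\mathcal O_3$, the gradient at a point of $\mathcal H_3^2$ is fixed by $\theta$, so it equals the gradient computed in $\mathcal H_3$. The third property follows for simple algebras. It passes to products because the gradient of a component vanishes where that component of $\psi$ is zero.

At a stationary point, take $a=\nabla_x\psi$ and $b=\nabla_y\psi$. Then $\langle a,b\rangle\le0$, so $\psi=0$. $\square$

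Other matrix theorems transfer directly. Let $\mathcal P(x)=2\mathcal L^2(x)-\mathcal L(x^2)$ be the quadratic representation.

**Corollary 4.3.** *The following statements hold in every Euclidean Jordan algebra.*

(a) *Let $p\ge q$ and $s>0$. On $({\rm int}\,\mathcal K)^2$, the function ${\rm tr}\big[(\mathcal P(y^{q/2})x^p)^s\big]$ is*

- *concave if $0\le q\le p\le1$ and $s(p+q)\le1$;*
- *convex if $-1\le q\le p\le0$;*
- *convex if $-1\le q\le0$, $1\le p\le2$ and $s(p+q)\ge1$.*

(b) *For each $y\in\mathbb V$, the function $x\mapsto{\rm tr}\exp(y+\log x)$ is concave on ${\rm int}\,\mathcal K$.*

(c) *The function $\phi_{\rm FB}$ is strongly semismooth everywhere.*

**Proof.** For $\mathcal S_n$, these statements are given by Zhang [25, Theorem 1.1], Lieb [14, Theorem 6] and Sun and Sun [20], respectively. Apply Theorem 3.1(a) and (e). $\square$

We finish with three variables. Such functions have no canonical extension to $\mathcal O_3$, so we show that no invariant extension can preserve convexity. Regard $\mathcal Q_3$ as the subalgebra of $\mathcal O_3$ with entries in $\mathbb H$. Let $\rho:\mathcal Q_3\to\mathcal S_{12}$ replace each quaternion by its matrix of left multiplication, and let $(\cdot)_+$ denote the positive part of a symmetric matrix.

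**Theorem 4.1.** *There are $A_1,A_2,A_3\in\mathcal S_{12}$ and $\lambda\in\mathbb R$ with the following property. The function*

$$f(X)={\rm Tr}\,(A_1\otimes X_1+A_2\otimes X_2+A_3\otimes X_3-\lambda I)_+$$

*is convex on every $\mathcal S_n^3$, but no $\Gamma$-invariant convex function on $\mathcal O_3^3$ agrees with $f\circ\rho$ on $\mathcal Q_3^3$.*

**Proof.** Convexity of $f$ is standard. Let $x={\rm diag}(1,2,3)$, let $y$ be the $3\times3$ matrix of ones, and let $z=\sum_kC_kj_k$, where $C_1,C_2,C_3$ is a basis of the real skew-symmetric matrices. By (6),

$$\tfrac12(\theta+\theta^2)(x,y,z)=(x,y,-\tfrac12z).$$

An invariant convex function is therefore no larger at $(x,y,-z/2)$ than at $(x,y,z)$. We construct $f$ so that $f\circ\rho$ violates this inequality.

The matrix $K=x\otimes x+y\otimes y$ has positive entries. By Perron's theorem, its largest eigenvalue $\lambda_0$ is simple, with a positive unit eigenvector. Viewed as a $3\times3$ matrix $S$, this vector satisfies $xSx+ySy=\lambda_0S$. Thus $S_{kl}$ is a constant multiple of $1/(\lambda_0-kl)$. In particular, $S$ is symmetric, and it is nonsingular by Cauchy's determinant formula.

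It follows that the bilinear form

$$(C',C)\mapsto\langle S,(C'\otimes C)S\rangle={\rm Tr}(SC'SC^T)$$

is nondegenerate on skew-symmetric matrices. Choose skew-symmetric $C'_k$ so that its value at $(C'_k,C_l)$ is $-\delta_{kl}$. Let $E_k$ be the skew-symmetric matrix of left multiplication by $j_k$ on $\mathbb H$. For $\varepsilon>0$, put

$$A_1=x\otimes I_4,\qquad A_2=y\otimes I_4,\qquad A_3=\varepsilon\sum_kC'_k\otimes E_k.$$

After reordering tensor factors, the matrix $\sum_kA_k\otimes X_k$ at $X=\rho(x,y,tz)$ becomes

$$K\otimes I_{16}+\varepsilon t\sum_{k,l}C'_k\otimes C_l\otimes E_k\otimes E_l.$$

Compressing the perturbation to the top eigenspace of $K\otimes I_{16}$ shows that the largest eigenvalue is

$$\lambda_0+\varepsilon\,\lambda_{\max}(-tT)+O(\varepsilon^2),\qquad T=\sum_kE_k\otimes E_k.$$

The quaternion relations give $T^2=2T+3I$ and ${\rm Tr}\,T=0$. Hence $T$ has exactly the eigenvalues $3$ and $-1$. The coefficient of $\varepsilon$ is therefore $1$ for $t=1$, and $3/2$ for $t=-1/2$. For small $\varepsilon$ and $\lambda=\lambda_0+5\varepsilon/4$, we obtain

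$$f(\rho(x,y,z))=0<f(\rho(x,y,-z/2)).\qquad\square$$

Taking the partial trace over the first tensor factor shows that $f$ is the trace of a matrix function of three variables. So Theorem 3.1(a) does not extend to three variables. Neither does Theorem 3.1(b), since the same proof shows that the open convex matrix set $\{X:\sum_kA_k\otimes X_k\prec\lambda I\}$ has no invariant convex extension to $\mathcal O_3^3$.

## References

[1] C. Arhancet, Spectral nonassociative $L^p$-spaces for JBW*-algebras, arXiv:2608.14231, 2026.

[2] M. Baes, Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras, Linear Algebra and its Applications 422 (2007) 664–700.

[3] Y.-L. Chang, J.-S. Chen, S. Pan, Strong semismoothness of Fischer–Burmeister complementarity function associated with symmetric cones, Journal of Nonlinear and Convex Analysis 13 (2012).

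[4] P.M. Cohn, On homomorphic images of special Jordan algebras, Canadian Journal of Mathematics 6 (1954) 253–264.

[5] C. Davis, All convex invariant functions of Hermitian matrices, Archiv der Mathematik 8 (1957) 276–278.

[6] E.G. Effros, S. Winkler, Matrix convexity: operator analogues of the bipolar and Hahn–Banach theorems, Journal of Functional Analysis 144 (1997) 117–152.

[7] H. Epstein, Remarks on two theorems of E. Lieb, Communications in Mathematical Physics 31 (1973) 317–325.

[8] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[9] J. Faraut, A. Korányi, Analysis on Symmetric Cones, Oxford University Press, New York, 1994.

[10] L. Faybusovich, E. Lieb convexity inequalities and noncommutative Bernstein inequality in Jordan-algebraic setting, preprint, University of Notre Dame, 2014.

[11] M. Fukushima, Z.-Q. Luo, P. Tseng, Smoothing functions for second-order cone complementarity problems, SIAM Journal on Optimization 12 (2002) 436–460.

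[12] L. Kong, L. Tunçel, N. Xiu, Fischer–Burmeister complementarity function on Euclidean Jordan algebras, Research Report CORR 2007-17, University of Waterloo, 2007.

[13] A.S. Lewis, Group invariance and convex matrix analysis, SIAM Journal on Matrix Analysis and Applications 17 (1996) 927–949.

[14] E.H. Lieb, Convex trace functions and the Wigner–Yanase–Dyson conjecture, Advances in Mathematics 11 (1973) 267–288.

[15] R.A.E. Mendes, A geometric take on Kostant's convexity theorem, arXiv preprint.

[16] M. Pálfia, Analytic lifts of operator concave functions, arXiv:2009.12515, 2020.

[17] S. Pan, Y.-L. Chang, J.-S. Chen, Stationary point conditions for the FB merit function associated with symmetric cones, Operations Research Letters 38 (2010) 372–377.

[18] S. Pan, J.-S. Chen, A one-parametric class of merit functions for the symmetric cone complementarity problem, Journal of Mathematical Analysis and Applications 355 (2009) 195–215.

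[19] K. Sonoda, H. Arai, M. Hayashi, Hypothesis testing and Stein's lemma in general probability theories with Euclidean Jordan algebra and its quantum realization, arXiv:2505.02487, 2025.

[20] D. Sun, J. Sun, Strong semismoothness of the Fischer–Burmeister SDC and SOC complementarity functions, Mathematical Programming 103 (2005) 575–581.

[21] D. Sun, J. Sun, Löwner's operator and spectral functions in Euclidean Jordan algebras, Mathematics of Operations Research 33 (2008) 421–445.

[22] P. Tseng, Merit functions for semi-definite complementarity problems, Mathematical Programming 83 (1998) 159–185.

[23] S. Wang, Z. Wang, Relative operator entropies and Tsallis relative operator entropies in JB-algebras, arXiv:2012.13480, 2020.

[24] I. Yokota, Exceptional Lie groups, arXiv:0902.0431, 2009.

[25] H. Zhang, From Wigner–Yanase–Dyson conjecture to Carlen–Frank–Lieb conjecture, Advances in Mathematics 365 (2020) 107053.
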